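\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ac}{\mathrm{ac}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title[Short Proofs for the Stochastic Inverse Problem]{Stochastic Inverse
Problem: Short Proofs for Stability, Regularization and Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A stochastic inverse problem asks for the law of a parameter, given the law of
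its image under a forward map. Li, Oprea, Wang and Yang showed that for an
overdetermined linear map the answer depends on the loss: the Wasserstein
distance selects a marginal of the data, and an $f$-divergence selects a
normalized slice. We give a simpler proof of this theorem. For the Wasserstein
loss, one completed square yields the minimizer, its uniqueness, and the absence
of any other equilibrium of the gradient flow. The proof uses no disintegration,
no optimal transport map and no formula for the first variation. The same square
gives their Tikhonov theorem. We also give direct proofs of their theorems on
stability and on entropic regularization.
\end{abstract}

\maketitle

\section{Introduction}
A linear inverse problem $\A u=y$ with more equations than unknowns is usually
solved by least squares. When $\A$ has full column rank, the analysis rests on
the identity
\begin{equation}\label{eq:pyth}
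|\A u-y|^2=|\A(u-\A^\dagger y)|^2+|y-\A\A^\dagger y|^2\,.
\end{equation}
It shows that $\A^\dagger y$ is the only minimizer. It also shows that no other
point is critical, because the loss falls at first order along the segment from
$u$ to $\A^\dagger y$.

In a stochastic inverse problem~\cite{BBE,LWY}, the parameter is random. The
data form a probability measure $\rho_y^\delta$, which is a perturbation of
$\rho_y^*=\G\#\rho_u^*$, and the unknown is $\rho_u^*$. Li, Oprea, Wang and
Yang~\cite{LOWY} divide the subject into three problems.
\begin{itemize}
\item \textbf{Problem I: Direct Inversion.} How far do the solutions of
$\G\#\rho_u=\rho_y$ move when $\rho_y$ moves?
\item \textbf{Problem II: Variational Formulation.} Which law minimizes a
regularized misfit, and how close is it to $\rho_u^*$?
\item \textbf{Problem III: Gradient Flow.} Where can the Wasserstein gradient
flow of the misfit come to rest?
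\end{itemize}
We regard their answer to Problem III, \cite[Theorem 8]{LOWY}, as the main
theorem. For an overdetermined matrix $\A$, it states that the $\W_2$ loss
recovers the marginal of the data on $\Col(\A)$, while an $f$-divergence recovers
the normalized restriction of the data density to $\Col(\A)$.

The Wasserstein half goes back to~\cite[Theorem 4.7]{LWY}. The proof
in~\cite{LOWY} establishes a Pythagorean identity between Wasserstein distances,
lifting couplings by disintegration. It then treats equilibria through Brenier's
map and the first variation of $\W_2^2$. The shortest later argument we know is
the pointwise comparison in~\cite[Theorem 4.2]{LWY2}
and~\cite[Theorem 2.4]{LOWY2}. It shows, for nonlinear maps as well, that the
projected law is a minimizer, but it does not address uniqueness or equilibria.
Craig, Faktor and Nachman~\cite[Corollary 1.4]{CFN} prove uniqueness for
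injective maps and absolutely continuous data. They use strict convexity of
$\W_p^p$, which they obtain from Brenier's theorem.

We take the idea of pointwise comparison from~\cite{LWY2,LOWY2}, and keep the
remainder that it discards. This remainder is the first term on the right
of~\eqref{eq:pyth}, and it settles both uniqueness and the equilibria. The key
findings of~\cite{LOWY} name five theorems in all, and we prove each of them.
\begin{itemize}
\item[1.] The stability theorems \cite[Theorems 1 and 3]{LOWY} are
Theorems~\ref{thm:inv} and~\ref{thm:under}. The underdetermined case needs
neither disintegration nor Markov kernels.
\item[2.] The regularization theorems \cite[Theorems 6 and 7]{LOWY} are
Theorems~\ref{thm:KL} and~\ref{thm:Tik}. Each follows from one identity, with no
optimality condition, augmented forward map or appeal to~\cite{LWY}.
\item[3.] The main theorem is Theorem~\ref{thm:main}. Its whole proof consists
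of Lemma~\ref{lem:square} and Section~\ref{sec:eq}, which can be read on their
own. Two hypotheses on equilibria drop out: absolute continuity for the
Wasserstein loss, and positivity of the density for the $f$-divergence.
\end{itemize}
We claim no simplification of Theorem~\ref{thm:inv}, or of the use of Jensen's
inequality in Theorem~\ref{thm:main}, both of which were already immediate. The
other two results \cite[Theorems 5 and 9]{LOWY}, on existence and on entropy
decay, are neither used nor reproved.

Sections~\ref{sec:I}, \ref{sec:II} and~\ref{sec:III} take up the three problems
in order. The matrix $\A\in\R^{n\times m}$ always has full rank. Its smallest
singular value is $\sigma>0$, and its Moore--Penrose inverse is $\A^\dagger$, so
that $\|\A^\dagger\|=1/\sigma$. We write $\calP$ for the Borel probability
measures, with subscript $2$ for a finite second moment and subscript $\ac$ for a
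Lebesgue density. The notation $(X,Y)\in\Gamma(\mu,\nu)$ means that $X$ and $Y$
are random vectors on a common probability space, with laws $\mu$ and $\nu$. For
$1\le p<\infty$ and a convex $f:(0,\infty)\to\R$, extended to $0$ by its limit,
\[
\W_p(\mu,\nu)=\min_{(X,Y)\in\Gamma(\mu,\nu)}\big(\Ex|X-Y|^p\big)^{1/p}\,,
\qquad
D_f(\mu\|\nu)=\int f\Big(\frac{\rd\mu}{\rd\nu}\Big)\rd\nu\,.
\]
As in~\cite{LOWY}, $D_f(\mu\|\nu)=\infty$ unless $\mu\ll\nu$, and $f(s)=s\log s$
gives $\KL$. The minimum defining $\W_p$ is attained~\cite[Theorem 4.1]{Villani}.
Theorems~\ref{thm:inv}--\ref{thm:main} use no other result from optimal
transport.

\section{Problem I: direct inversion and stability}\label{sec:I}
Both results of this section come from the effect of a push-forward on $\W_p$
and $D_f$. The two estimates are classical, the second being the data processing
inequality, and we recall their proofs.

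\begin{lemma}\label{lem:push}
Let $F$ be a Borel map, and let $\mu,\nu$ be probability measures on its domain.
\begin{itemize}
\item[1)] If $|F(x)-F(x')|\le C|x-x'|^\beta$ with $C>0$ and $0<\beta\le1$, then
$\W_p(F\#\mu,F\#\nu)\le C\,\W_p(\mu,\nu)^\beta$.
\item[2)] $D_f(F\#\mu\|F\#\nu)\le D_f(\mu\|\nu)$.
\end{itemize}
\end{lemma}
\begin{proof}
For an optimal $(X,Y)\in\Gamma(\mu,\nu)$, concavity of $s\mapsto s^\beta$ gives
\[
\Ex|F(X)-F(Y)|^p\le C^p\,\Ex|X-Y|^{\beta p}\le C^p\big(\Ex|X-Y|^p\big)^\beta\,.
\]
For 2), we may assume $\mu=h\nu$. The density of $F\#\mu$ with respect to
$F\#\nu$, composed with $F$, is $\Ex_\nu[h\mid F]$. Jensen's inequality gives
$\Ex_\nu f(\Ex_\nu[h\mid F])\le\Ex_\nu f(h)$.
\end{proof}

\subsection{The invertible case}
\begin{theorem}[{\cite[Theorem 1]{LOWY}}]\label{thm:inv}
Let $\G$ be a Borel bijection with Borel inverse, and set
$\rho_u^*=\G^{-1}\#\rho_y^*$ and $\rho_u^\delta=\G^{-1}\#\rho_y^\delta$.
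\begin{itemize}
\item[1)] If $\G^{-1}$ is $\beta$-H\"older with constant $C$, then
$\W_p(\rho_u^*,\rho_u^\delta)\le C\,\W_p(\rho_y^*,\rho_y^\delta)^\beta$.
\item[2)] $D_f(\rho_u^*\|\rho_u^\delta)=D_f(\rho_y^*\|\rho_y^\delta)$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:push} to $\G^{-1}$, and its second part also to $\G$.
\end{proof}

\subsection{The underdetermined case}
When $m>n$, we have $\A\A^\dagger=\I$, and $\A^\dagger\A$ is an orthogonal
projection. This projection sends every solution of $\A u=y$ to the particular
solution $\A^\dagger y$, and it increases no distance. It acts in the same way on
the solution sets $S_{\rho_y}=\{\rho_u\in\calP(\R^m):\A\#\rho_u=\rho_y\}$.

\begin{theorem}[{\cite[Theorem 3]{LOWY}}]\label{thm:under}
Let $m>n$ and $\rho_y^1,\rho_y^2\in\calP(\R^n)$. With infima taken over
$\mu_1\in S_{\rho_y^1}$ and $\mu_2\in S_{\rho_y^2}$,
\begin{itemize}
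\item[1)] $\inf\W_2(\mu_1,\mu_2)=\W_2(\A^\dagger\#\rho_y^1,\A^\dagger\#\rho_y^2)
\le\sigma^{-1}\W_2(\rho_y^1,\rho_y^2)$;
\item[2)] $\inf D_f(\mu_1\|\mu_2)=D_f(\rho_y^1\|\rho_y^2)$.
\end{itemize}
\end{theorem}
\begin{proof}
Every $\mu_i\in S_{\rho_y^i}$ satisfies
$(\A^\dagger\A)\#\mu_i=\A^\dagger\#\rho_y^i\in S_{\rho_y^i}$. By
Lemma~\ref{lem:push} with $F=\A^\dagger\A$, both infima are therefore attained at
$(\A^\dagger\#\rho_y^1,\A^\dagger\#\rho_y^2)$. Now apply Theorem~\ref{thm:inv} to
the bijection $\A:\mathrm{Row}(\A)\to\R^n$, whose inverse $\A^\dagger$ is
$\sigma^{-1}$-Lipschitz.
\end{proof}

\begin{remark}
Related identities appear in~\cite{CL} for orthogonal projections and
in~\cite{GKMS} for metric quotients.
\end{remark}

\section{Problem II: variational formulation with regularization}\label{sec:II}
We treat the two pairs of loss and regularizer considered in~\cite{LOWY}. In each
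case the objective is a constant plus a nonnegative term that vanishes at exactly
one law. For more general forward maps, see~\cite[Theorems 4.1 and 4.3]{LOWY2}.

\smallskip
\noindent\textbf{Case 1: Entropy-Entropy pair.}
Let $\G$ be as in Theorem~\ref{thm:inv}, and let $\alpha>0$. Following
\cite{LOWY}, assume that $\rho_u^*$, $a:=\G^{-1}\#\rho_y^\delta$ and a prior $\M$
have densities, denoted by the same letters. The objective is
\[
\mathcal L(\rho_u)=\KL(\G\#\rho_u\|\rho_y^\delta)+\alpha\,\KL(\rho_u\|\M)\,.
\]
We assume that $a$ and $\M$ are not mutually singular, since otherwise
$\mathcal L\equiv\infty$. As $(a\M^\alpha)^{1/(1+\alpha)}\le a+\M$, there is then
a constant $C\in(0,\infty)$ for which
\[
\rho_u^\delta=C\,(a\M^\alpha)^{\frac1{1+\alpha}}
\]
is a probability density. The proof below is the usual computation behind the
variational formula for R\'enyi divergence; see~\cite{vEH}.

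\begin{theorem}[{\cite[Theorem 6]{LOWY}}]\label{thm:KL}
The law $\rho_u^\delta$ is the unique minimizer of $\mathcal L$ on $\calP_\ac$,
and
\[
\KL(\rho_u^*\|\rho_u^\delta)=\frac1{1+\alpha}\KL(\rho_y^*\|\rho_y^\delta)
+\frac\alpha{1+\alpha}\KL(\rho_y^*\|\G\#\M)-\log C\,.
\]
\end{theorem}
\begin{proof}
For any density $\rho_u$, we have $\rho_u$-almost everywhere
\[
\log\frac{\rho_u}{\rho_u^\delta}=\frac1{1+\alpha}\log\frac{\rho_u}{a}
+\frac\alpha{1+\alpha}\log\frac{\rho_u}{\M}-\log C\,,
\]
with the value $+\infty$ allowed. Each logarithm has a $\rho_u$-integrable
negative part, because $\rho_u\log(g/\rho_u)\le g$ for every density $g$.
Integrating and using Theorem~\ref{thm:inv}, we obtain
\[
\KL(\rho_u\|\rho_u^\delta)=\frac{\mathcal L(\rho_u)}{1+\alpha}-\log C\,.
\]
The left side is nonnegative and vanishes only at $\rho_u=\rho_u^\delta$. The
choice $\rho_u=\rho_u^*$ gives the error formula, since
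$\KL(\rho_u^*\|\M)=\KL(\rho_y^*\|\G\#\M)$.
\end{proof}

\begin{remark}
In~\cite{LOWY} the minimum is taken over $\calP_{2,\ac}$. The infimum over that
class is the same, as one sees by conditioning $\rho_u^\delta$ on large balls. So
a minimizer exists there exactly when $\rho_u^\delta\in\calP_2$, and it is then
$\rho_u^\delta$. Also, dominated convergence gives $1/C\to\int_{\{\M>0\}}a$ as
$\alpha\to0$. Thus the limit $C\to1$ recorded in~\cite{LOWY} holds exactly when
$a\ll\M$.
\end{remark}

\noindent\textbf{Case 2: $\W_2$-$\W_2$ pair.}
Let $n\ge m$, $\alpha\ge0$ and $\rho_y\in\calP_2(\R^n)$. The objective is
\[
E_\alpha(\rho_u)=\W_2^2(\A\#\rho_u,\rho_y)+\alpha^2\int|u|^2\,\rd\rho_u\,,
\qquad\rho_u\in\calP_2(\R^m)\,.
\]
Put $\T_\alpha=(\A^\top\A+\alpha^2\I)^{-1}\A^\top$, so that $\T_0=\A^\dagger$.
The quadratic form $Q_\alpha(v)=|\A v|^2+\alpha^2|v|^2$ is positive definite, and
completing the square gives
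\begin{equation}\label{eq:square}
|\A u-y|^2+\alpha^2|u|^2=Q_\alpha(u-\T_\alpha y)+r_\alpha(y)\,,
\qquad r_\alpha(y)=|y|^2-Q_\alpha(\T_\alpha y)\,.
\end{equation}

\begin{lemma}\label{lem:square}
With $e_\alpha=\int r_\alpha\,\rd\rho_y$, we have
\begin{equation}\label{eq:key}
E_\alpha(\rho_u)-e_\alpha
=\min_{(U,Y)\in\Gamma(\rho_u,\rho_y)}\Ex\,Q_\alpha(U-\T_\alpha Y)\,.
\end{equation}
Hence $\min E_\alpha=e_\alpha$, and $\T_\alpha\#\rho_y$ is the unique minimizer.
\end{lemma}
\begin{proof}
The pairs $(X,Y)\in\Gamma(\A\#\rho_u,\rho_y)$ are exactly the pairs $(\A U,Y)$
with $(U,Y)\in\Gamma(\rho_u,\rho_y)$: take $U=\A^\dagger X$. So~\eqref{eq:key}
follows by taking expectations in~\eqref{eq:square} and minimizing. Its right
side is nonnegative. It is zero if and only if some pair has $U=\T_\alpha Y$
almost surely, that is, if and only if $\rho_u=\T_\alpha\#\rho_y$.
\end{proof}

The error estimate is now the deterministic one~\cite{EHN}, read in $L^2$.

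\begin{theorem}[{\cite[Theorem 7]{LOWY}}]\label{thm:Tik}
Let $n\ge m$, $\alpha>0$ and $\rho_y^*,\rho_y^\delta\in\calP_2(\R^n)$. The unique
minimizer of $E_0$ with data $\rho_y^*$ is $\rho_u^*=\A^\dagger\#\rho_y^*$. That
of $E_\alpha$ with data $\rho_y^\delta$ is
$\rho_u^\delta=\T_\alpha\#\rho_y^\delta$. Writing
$w=\W_2(\rho_y^*,\rho_y^\delta)$ and $b=(\int|y|^2\rd\rho_y^*)^{1/2}$, we have
\begin{align*}
\W_2(\rho_u^\delta,\rho_u^*)
&\le\|\T_\alpha\|\,w+\|\T_\alpha-\A^\dagger\|\,b\\
&\le\frac{w}{2\alpha}+\frac{\alpha^2\,b}{\sigma(\sigma^2+\alpha^2)}
\le\frac{w}{2\alpha}+\frac{\alpha\,b}{2\sigma^2}\,.
\end{align*}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:square} gives the minimizers. For an optimal
$(Y^\delta,Y^*)\in\Gamma(\rho_y^\delta,\rho_y^*)$, take $L^2$ norms in
\[
\T_\alpha Y^\delta-\A^\dagger Y^*
=\T_\alpha(Y^\delta-Y^*)+(\T_\alpha-\A^\dagger)Y^*
\]
to get the first bound. As $s$ runs over the singular values of $\A$, those of
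$\T_\alpha$ are $s/(s^2+\alpha^2)$, and those of $\T_\alpha-\A^\dagger$ are
$\alpha^2/(s(s^2+\alpha^2))$. The other bounds follow from $s\ge\sigma$ and
$s^2+\alpha^2\ge2s\alpha$.
\end{proof}

\section{Problem III: gradient flow}\label{sec:III}
We turn to the flow
$\partial_t\rho_u=\nabla\cdot\big(\rho_u\nabla\frac{\delta E}{\delta\rho_u}\big)$.
An \emph{equilibrium} is a law at which the dissipation vanishes:
\begin{equation}\label{eq:equil}
\nabla\frac{\delta E}{\delta\rho_u}=0\qquad\rho_u\text{-almost everywhere}.
\end{equation}
This is the condition used in~\cite{LWY} and~\cite{LOWY}. There it is derived
from stationarity by an integration by parts, whose validity is assumed.

\subsection{Minimizers and equilibria}\label{sec:eq}
The hypotheses are those of~\cite[Theorem 8]{LOWY}. Let $n>m$ and $L=\Col(\A)$.
Let $P_L=\A\A^\dagger$ be the orthogonal projection onto $L$, and let $\vol_L$ be
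the Euclidean volume on $L$. The data $\rho_y^\delta\in\calP_2(\R^n)$ have a
positive continuous density $q$ with $\int_L(1+|y|^2)\,q\,\rd\vol_L<\infty$. The
\emph{normalized slice} $\nu_L$ is the probability measure proportional to
$q\,\vol_L$. Let $f\in C^2((0,\infty))$ be strictly convex with $f(1)=0$. The two
energies are
\[
E_W(\rho_u)=\W_2^2(\A\#\rho_u,\rho_y^\delta)\,,\qquad
E_f(\rho_u)=D_f(\A\#\rho_u\|\nu_L)\,.
\]
A law $\rho_u\in\calP_2(\R^m)$ is \emph{admissible} if $\A\#\rho_u\ll\nu_L$.

The bijection $\A:\R^m\to L$ carries Lebesgue measure to a multiple of $\vol_L$.
So the admissible class is $\calP_{2,\ac}(\R^m)$, and it contains
$\A^\dagger\#\nu_L$, whose density $\pi(u)\propto q(\A u)$ is positive and
continuous. If $\rho_u$ has density $h\pi$, then
\[
E_f(\rho_u)=\int f(h)\,\pi\,\rd u\,,
\]
and~\eqref{eq:equil} says that $f'(h)$ has zero weak gradient on $\{h>0\}$.

For $E_W$ we need no formula for the gradient. By the definition of a Wasserstein
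gradient, or even of a subgradient~\cite[Section 10.1]{AGS}, its vanishing at
$\rho_u$ implies $E_W(\mu)\ge E_W(\rho_u)-o(\W_2(\rho_u,\mu))$. In other words,
the slope
\[
|\partial E_W|(\rho_u)=\limsup_{\W_2(\rho_u,\mu)\to0}
\frac{\big(E_W(\rho_u)-E_W(\mu)\big)_+}{\W_2(\rho_u,\mu)}
\]
is zero. We use only this property, and count every law of zero slope as an
equilibrium of $E_W$.

\begin{theorem}[{\cite[Theorem 8]{LOWY}}]\label{thm:main}
In this setting, the following hold.
\begin{itemize}
\item[1)] The law $\A^\dagger\#\rho_y^\delta$ is admissible. It is the unique
minimizer and the unique equilibrium of $E_W$ in $\calP_2(\R^m)$. Its
push-forward by $\A$ is the marginal $P_L\#\rho_y^\delta$.
\item[2)] The law $\A^\dagger\#\nu_L$ is the unique minimizer of $E_f$, and the
unique equilibrium with a continuous density. Its push-forward by $\A$ is the
slice $\nu_L$.
\end{itemize}
\end{theorem}

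\begin{proof}[Proof of 1)]
By Lemma~\ref{lem:square} with $\alpha=0$ and $\rho_y=\rho_y^\delta$, the unique
minimizer is $\A^\dagger\#\rho_y^\delta$. Its push-forward is
$P_L\#\rho_y^\delta$. It has a density by Fubini's theorem, since $\A^\dagger$ is
onto, and as a minimizer it has zero slope.

Let $\rho_u$ be any other law, so that $\Delta:=E_W(\rho_u)-e_0>0$. Take a pair
$(U,Y)$ that attains the minimum in~\eqref{eq:key}, and move each sample toward
its own least-squares solution:
\[
U_t=(1-t)\,U+t\,\A^\dagger Y\,,\qquad\mu_t=\mathrm{Law}(U_t)\,,\qquad0<t\le1\,.
\]
Then $U_t-\A^\dagger Y=(1-t)(U-\A^\dagger Y)$. Using $(U_t,Y)$ as a competitor
in~\eqref{eq:key}, and $(U,U_t)$ as a competitor for $\W_2$, we get
\[
E_W(\mu_t)-e_0\le(1-t)^2\Delta\,,\qquad
\W_2^2(\rho_u,\mu_t)\le t^2\,\Ex|U-\A^\dagger Y|^2\le t^2\Delta/\sigma^2\,.
\]
The energy thus falls by at least $(2t-t^2)\Delta$ over a distance of at most
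$t\sqrt\Delta/\sigma$. Letting $t\to0$ gives
\begin{equation}\label{eq:PL}
|\partial E_W|(\rho_u)\ge2\sigma\sqrt\Delta>0\,,
\end{equation}
so $\rho_u$ is not an equilibrium.
\end{proof}

\begin{proof}[Proof of 2)]
As in~\cite{LOWY}, Jensen's inequality gives $\int f(h)\,\pi\,\rd u\ge f(1)=0$,
with equality exactly when $h=1$ almost everywhere. So $\A^\dagger\#\nu_L$ is the
unique minimizer. It is an equilibrium because $f'(h)$ is constant, and its
push-forward is $P_L\#\nu_L=\nu_L$.

At an equilibrium with a continuous density, $h$ is continuous on $\R^m$. It is
also locally constant on $\{h>0\}$, because $f'$ is injective. If $c>0$ is a
value of $h$, the set $\{h=c\}$ is therefore nonempty, closed and open. Hence
$h\equiv c$, and $c=1$ by normalization.
\end{proof}

\begin{remark}
The slope does not change if $\mu$ is restricted to admissible laws, since these
are dense in $(\calP_2,\W_2)$ and $E_W$ is continuous. Apart from admissibility,
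part 1) and its proof hold for every $\rho_y^\delta\in\calP_2(\R^n)$, including
empirical data.
\end{remark}

\begin{remark}
The curve $\mu_t$ interpolates through a coupling with the fixed data law, as do
the generalized geodesics of~\cite[Section 9.2]{AGS}. Estimate~\eqref{eq:PL} is a
Polyak--{\L}ojasiewicz inequality. Deriving one along the segment to the
minimizer is a familiar device in finite dimensions; compare~\cite{KNS}.
\end{remark}

\subsection{Exponential convergence}
The proof above also gives a rate for the Wasserstein loss. As
in~\cite[Theorem 9]{LOWY}, which concerns the $\KL$ loss, we assume that the flow
exists and obeys its dissipation law.

\begin{corollary}
Let $\rho_u(t)$, $t\ge0$, be a curve in $\calP_2(\R^m)$. Suppose that
$\Delta(t)=E_W(\rho_u(t))-e_0$ is locally absolutely continuous and satisfies
$\Delta'(t)\le-|\partial E_W|^2(\rho_u(t))$ almost everywhere. Then
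\[
\sigma^2\,\W_2^2\big(\rho_u(t),\A^\dagger\#\rho_y^\delta\big)
\le\Delta(t)\le e^{-4\sigma^2t}\Delta(0)\,.
\]
\end{corollary}
\begin{proof}
The first inequality follows from~\eqref{eq:key} and $|\A v|\ge\sigma|v|$.
By~\eqref{eq:PL}, $\Delta'\le-4\sigma^2\Delta$, and integrating gives the second.
\end{proof}

\end{document}
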